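# HOW MANY CONTRACTS STEER A POPULATION? EXACT SUPPORT BOUNDS WITH AND WITHOUT REPOOLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal uses randomized, bounded payments to move a continuum of agents along a prescribed trajectory in a Markov decision process with $n$ states and $T$ decision dates. For agents who are repooled by state, Anonymous (2027) showed that a cheapest implementation needs at most $2n-1$ payment-action pairs at the first date and $3n-2$ at each later date.

We determine the exact requirement for every transition geometry. The numbers of pairs needed beyond one per state and date are the integer points of an explicit polymatroid. Some optimum always lies in this polymatroid, and each of its integer points is forced by some instance. If actions move probability in at most $r$ independent directions, then $r(2T-1)$ extra pairs suffice in total, whatever the number of states. The bounds survive arbitrary tie-breaking, at an arbitrarily small loss. We also remove repooling. Optimal history-dependent contracts exist and need at most $(n+rT)(n+r)^{t-1}$ pairs at date $t$. For $r=n-1$, this number is attained exactly, at all dates at once.

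## 1 INTRODUCTION

A designer who cannot observe effort can still shape a population by paying for outcomes and giving different offers to agents in the same situation. Each additional offer must be specified and administered, so it matters how many an optimal design requires. Anonymous (2027) posed this question for a continuum of agents in a Markov decision process (MDP) and answered it in terms of the number of states.

That number can be a poor guide. Consider a platform whose tasks pass through thousands of statuses, while a provider's effort only shifts probability between "accepted" and "rejected". The known bound allows thousands of extra offers at every checkpoint. We show that fewer than two per checkpoint suffice on average.

We work in the model of Anonymous (2027): actions are hidden, payments are capped and nonnegative, and a given trajectory of state masses must be produced at least cost. Two restrictions of that model are relaxed along the way. One is repooling, under which offers cannot depend on an agent's past. The other is that ties are broken as the principal wishes.

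The earlier argument treats one date at a time and preserves all $n-1$ differences between continuation values. One might hope to preserve only the differences that the preceding action can influence. This fails, because other changes travel backward through the dynamics and disturb still earlier choices. We therefore reweight all dates together, so that changes made at different dates can cancel. The conditions for cancellation turn out to be linear, and their rank gives the bound. Most of the work lies in proving that this rank is exactly right.

### 1.1 Our contributions

**An exact description of supports.** Theorem 3.1 bounds the number of pairs on every set of states and dates simultaneously. It implies Theorems 3.1 and 3.2 of Anonymous (2027), and it is strictly stronger even for unrestricted transitions once $n\ge4$. Theorem 3.2 is a converse for every geometry and every profile that the bound permits.

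**Uncontrolled ties.** The same bounds hold for contracts whose performance does not depend on how agents break ties (Corollary 3.3). This addresses a question left open in the earlier paper.

**Contracts without repooling.** Theorem 3.4 shows that finitely many contracts still suffice when offers may depend on the whole public history. The worst-case number at date $t$ is exactly $(n+(n-1)T)(2n-1)^{t-1}$.

### 1.2 Related work

**Population control by contracts.** The closest work is Anonymous (2027). Besides the joint bounds above, it proves a local bound of $n+1$ pairs, with a refinement by affine dimension, and shows that the joint bounds are tight for $T=2$. We take from it the model, the reweighting of a fixed list of pairs, constant offers for empty groups, and an embedding of finite action sets in $[0,1]$. Carmona & Wang (2021) study contracts for a finite-state population in continuous time.

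**History-dependent contracts.** Promised values, and lotteries over them, go back to Spear & Srivastava (1987) and Phelan & Townsend (1991). Bollini et al. (2024) and Gan et al. (2025) compute nearly optimal history-dependent policies. The former note that the number of promises in an exact optimum may be large. Our existence argument is the usual recursion on attainable value sets. The new part is the exact count under a population target.

**Small supports and invariant incentives.** Bounding randomization by counting constraints is classical for constrained MDPs (Ross, 1989; Feinberg & Shwartz, 1996). Our tree argument uses the realization weights of Koller & Megiddo (1996). Lemma A.1 is the telescoping identity behind potential-based reward shaping (Ng et al., 1999), applied to the reachable subspace of a linear control system. The converse uses Rado's (1942) theorem on independent transversals.

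## 2 MODEL

This section recalls the model and introduces the linear spaces in which our bounds are expressed. Observable types do not interact when each has its own target. We therefore describe one type of unit mass, and every result applies type by type.

**Notation.** The state space is $\Omega=[n]=\{1,\dots,n\}$, and $\Delta(\Omega)$ is its probability simplex. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_i$ for the $i$th unit vector. For an array $x=(x_{s,t})$, $x(t)$ is its date-$t$ vector.

### 2.1 Population and dynamics

The initial distribution is given. A *group* is a pair $g=(s,t)\in\Omega\times[T]$. It has a nonempty compact action set $A_g\subset\mathbb R^d$, a continuous payoff $b_g:A_g\to\mathbb R$, and a continuous transition map $P_g:A_g\to\Delta(\Omega)$. An instance is *stationary* if these do not depend on $t$, as in Anonymous (2027).

A group that no sequence of actions can reach affects neither flows nor incentives in the reachable groups. We give it the zero offer and one best response, and omit it from now on. Arrays are set to zero at omitted groups.

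### 2.2 Contracts, incentives, and the principal's objective

An *offer* is a vector $f\in[0,\bar f]^n$ of payments indexed by the next state. A *pair* $(f,a)$ consists of an offer and an action. Agents discount by $\lambda\in(0,1]$. Put
$$V_g(z):=\max_{a\in A_g}\{b_g(a)+P_g(a)\cdot z\},$$
and call the maximizers *best responses to $z$*.

**Repooled outcomes.** An *outcome* $\Gamma$ gives each group a distribution $\Gamma_g$ of pairs, with offer marginal $\Phi_g$ and expectation $\mathbb E_g$. Its values are
$$\Psi(T+1)=0,\qquad \Psi_g=\mathbb E_g\,V_g\big(f+\lambda\Psi(t+1)\big).$$
The outcome is *admissible* if, in every group, $a$ is almost surely a best response to $f+\lambda\Psi(t+1)$. Its trajectory and expected payment are
$$\mu(t+1)=\sum_s\mu_{s,t}\,\mathbb E_{s,t}P_{s,t}(a),\qquad W=\sum_g\mu_g\,\mathbb E_g[P_g(a)\cdot f].$$
An *implementation* of a target $\bar\mu$ is an admissible outcome with $\mu=\bar\mu$. The infimum of $W$ over implementations is $\mathrm{OPT}(\bar\mu)$.

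**History-dependent outcomes.** A *history* lists the earlier states and pairs, followed by the current state. The action in a pair is a recommendation, and the action actually taken remains private. A history-dependent outcome assigns a distribution of pairs to every history, in a Borel way. Values and admissibility are defined as above, with $\Psi(t+1)$ replaced by the vector of values of the histories that extend the current history and pair by one state. Outcomes are repooled unless we say otherwise.

### 2.3 Transition geometry

Let $H_g$ be the affine hull of $P_g(A_g)$, and let $L_g$ be its direction space. The family $(H_g)$ is the *geometry* of the instance. Put
$$L(t):=\sum_sL_{s,t},\qquad r:=\max_t\dim L(t)\le n-1 .$$
Choose any $Q_g\in H_g$. For an array $x$ indexed by groups, write $\dot x(t):=x(t+1)-\sum_sx_{s,t}Q_{s,t}$, and define
$$D:=\{x:\ x(1)=0,\ \ \dot x(t)\in L(t)\text{ for all }t<T\}.$$
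This space does not depend on the choice of the $Q_g$. It contains the difference of any two trajectories up to date $T$. The vectors $\dot x(t)\in L(t)$ can be chosen freely and determine $x$, so $\dim D=\sum_{t<T}\dim L(t)$.

For a set $S$ of groups, let $D|_S$ be the projection of $D$ onto the coordinates in $S$, and set
$$\rho(S):=\sum_{t=1}^T\dim\Big(\sum_{s:(s,t)\in S}L_{s,t}\Big)+\dim D|_S .$$
Equivalently, $\rho(S)$ is the rank of the linear map
$$M:\ (v_g,w_g)_g\ \longmapsto\ \Big(\big(\textstyle\sum_sv_{s,t}\big)_{t\in[T]},\ \ \big(x\in D\mapsto\sum_gx_gw_g\big)\Big)\tag{2.1}$$
on $\bigoplus_{g\in S}(L_g\times\mathbb R)$. In particular, $\rho$ is the rank function of a polymatroid.

**Definition 2.1.** *A vector $e=(e_g)$ of nonnegative integers is a* permitted profile *if $e_g=0$ whenever $L_g=\{0\}$, and*
$$\sum_{g\in S}e_g\le\rho(S)\qquad\text{for every set }S\text{ of groups}.$$
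*The* excess *of a finitely supported outcome is the vector $(|\operatorname{supp}\Gamma_g|-1)_g$.*

## 3 EXACT SUPPORT BOUNDS FOR OPTIMAL CONTRACTS

We begin with repooled contracts, giving the upper bound and then its converse. We then drop favorable tie-breaking and repooling in turn.

**Theorem 3.1.** *Every implementable target has a finitely supported optimal implementation whose excess is a permitted profile and vanishes on groups of zero mass. In particular,*
$$\sum_g\big(|\operatorname{supp}\Gamma_g|-1\big)\le r(2T-1).$$

Appendix A contains the proof.

**Implications of Theorem 3.1.** Every $x\in D$ has $x(1)=0$ and $\mathbf 1\cdot x(t)=0$. A set $S$ within date $1$ therefore has $\rho(S)\le n-1$. A set within a later date has $\rho(S)\le n-1+\min\{|S|,n-1\}$. Single groups and whole dates recover the earlier bounds $n+1$, $2n-1$ and $3n-2$. The intermediate sets add
$$\sum_s\big(|\operatorname{supp}\Gamma_{s,t}|-2\big)_+\le n-1 .$$
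Thus, if one state uses $n+1$ pairs, all other states at that date use at most two.

The earlier bounds allow a total excess of $(n-1)(2T-1)$, and the theorem replaces $n-1$ by $r$. The platform in the introduction has $r=1$.

**Theorem 3.2.** *Fix an initial distribution and a geometry, and let $e$ be a permitted profile. There are an instance with this geometry and an implementable target, positive on every group, such that every optimal implementation satisfies*
$$|\operatorname{supp}\Phi_g|\ge1+e_g\qquad\text{for all }g,$$
*and one optimal implementation has excess exactly $e$.*

*Suppose also that the initial distribution is positive, that $H_{s,t}=H_s$ for all $t$, and that some invertible matrix with positive entries has its $s$th row in $H_s$ for each $s$. Then the instance can be taken stationary, with action sets $[0,1]$.*

Appendix B contains the proof.

**Implications of Theorem 3.2.** No bound that depends only on the geometry can improve on Theorem 3.1. For unrestricted transitions, the local bound $n+1$ is attained for every $n\ge2$. The bounds $2n-1$ and $3n-2$ are attained at all $T$ dates of a single stationary instance. These statements count distinct payment vectors, and they do not rely on empty groups.

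The theorem also shows that the total $r(2T-1)$ cannot be split into $2r$ per date. Let $R$ be a positive stochastic matrix close to the cyclic shift, let $v=\mathbf 1_1-\mathbf 1_2$, and let $H_s=R_s+\mathbb Rv$. Then $r=1$, but $v,vR,\dots,vR^{n-2}$ are independent. Any single date $t\ge n$ has rank $n$, and so can require $n$ extra offers.

**Corollary 3.3.** *Let $\bar\mu$ be implementable and let $\varepsilon>0$. With cap $\bar f+\varepsilon$, there are offer distributions such that $(|\operatorname{supp}\Phi_g|-1)_g$ is a permitted profile and all selections of best responses give the same trajectory $\mu$ and payment $W$. These satisfy*
$$\|\mu-\bar\mu\|_\infty\le\varepsilon,\qquad W\le\mathrm{OPT}(\bar\mu)+\varepsilon,$$
*where $\mathrm{OPT}$ refers to the cap $\bar f$. If the action sets are finite, one can take $\mu=\bar\mu$.*

Appendix C contains the proof.

For a history-dependent outcome, let $N_t$ be the size of the support of the joint distribution of state, offer and action at date $t$. A pair used at the same state after several histories is counted once.

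**Theorem 3.4.** *Every target that has a history-dependent implementation has a cheapest one, which can be chosen so that*
$$N_t\le(n+rT)(n+r)^{t-1}\qquad\text{for all }t\in[T].$$
*For all $n,T\ge2$, there are a stationary instance with action sets $[0,1]$ and such a target for which every cheapest history-dependent implementation has*
$$N_t\ge\big(n+(n-1)T\big)(2n-1)^{t-1}\qquad\text{for all }t\in[T].$$

Appendix D contains the proof.

**Implications of Theorem 3.4.** Since $r\le n-1$, the two bounds agree in the worst case. Repooling is unnecessary for finiteness, but it is what prevents exponential growth with the date. The first factor counts the initial states and the flow constraints of the entire horizon. The second arises because each pair is followed by $n$ histories, which must respect $r$ incentive equations.

## 4 CONCLUSION

Under repooling, one rank function determines how many contracts a transition geometry can require, on every set of states and dates. The total excess is controlled by the number of directions in which agents can move probability. Without repooling, the worst-case count grows by a factor of exactly $2n-1$ per date.

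The stationary form of Theorem 3.2 uses a matrix condition, and we proved Theorem 3.4 tight only for $r=n-1$. Our reductions also start from a given optimum, so they leave open the complexity of finding one.

## AI USE STATEMENT

This paper and its proofs were produced by an AI model. They have not been formally verified.

## A REWEIGHTING ALL DATES TOGETHER

To prove Theorem 3.1, we first identify the changes in group payoffs that disturb no incentive. We then use these changes to remove pairs.

**Lemma A.1.** *Given an array $w$, define $\delta(T+1)=0$ and $\delta_g=w_g+\lambda Q_g\cdot\delta(t+1)$. Then*
$$\sum_g\lambda^{t-1}x_gw_g=\sum_{t<T}\lambda^t\,\dot x(t)\cdot\delta(t+1)\qquad\text{for all }x\in D.$$
*The left side vanishes for all $x\in D$ if and only if $\delta(t+1)\perp L(t)$ for every $t$.*

*Proof.* Substitute $w_g=\delta_g-\lambda Q_g\cdot\delta(t+1)$, collect the terms in each $\delta(t+1)$, and use $x(1)=0$. The second claim follows because the vectors $\dot x(t)\in L(t)$ are arbitrary. □

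**Lemma A.2.** *Every finitely supported admissible outcome can be replaced by an admissible outcome with the same trajectory and no larger payment, whose excess is permitted and vanishes on groups of zero mass. The best responses to every offer are unchanged. Groups with positive mass and $L_g\ne\{0\}$ use only pairs of the original outcome.*

*Proof.* First consider a group with $\mu_g=0$ or $L_g=\{0\}$. The number $h=\Psi_g-V_g(\lambda\Psi(t+1))$ lies in $[0,\bar f]$. Give the group the offer $h\mathbf 1$ and one best response. Its value is preserved, and so are all flows and the total payment. This is clear if $\mu_g=0$. If $L_g=\{0\}$, the transition is fixed and $h$ equals the group's former expected payment.

Now suppose that the excess $e$ has $\sum_{g\in S}e_g>\rho(S)$. Consider signed weights $\theta_g$ on $\operatorname{supp}\Gamma_g$ that sum to zero in each group and vanish outside $S$. They form a space of dimension $\sum_{g\in S}e_g$. Put
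$$v_g=\sum_{(f,a)}\theta_g(f,a)P_g(a)\in L_g,\qquad w_g=\sum_{(f,a)}\theta_g(f,a)\,V_g\big(f+\lambda\Psi(t+1)\big).$$
By (2.1), some $\theta\ne0$ satisfies $M\big((\mu_gv_g,\lambda^{t-1}w_g)_g\big)=0$. The array $\delta$ of Lemma A.1 then has $\delta(t+1)\perp L(t)$ for every $t$.

Let $\tau$ be such that $\Gamma+\tau\theta\ge0$. We claim that this outcome has values $\Psi+\tau\delta$ and unchanged best responses. Suppose its values at date $t+1$ are as claimed. Then every action of a date-$t$ group gains the same amount $\tau\lambda Q_g\cdot\delta(t+1)$. Best responses are therefore unchanged, and the group's value rises by $\tau w_g+\tau\lambda Q_g\cdot\delta(t+1)=\tau\delta_g$. The claim follows by backward induction.

The trajectory is unchanged because $\sum_s\mu_{s,t}v_{s,t}=0$. Hence $W$ is affine in $\tau$. The feasible values of $\tau$ form a compact interval with $0$ in its interior. At one endpoint, $W$ is no larger and at least one pair has disappeared. Repeating this step finitely often proves the lemma. □

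*Proof of Theorem 3.1.* The set of outcomes is weakly compact. By induction, $\Psi$, $\mu$ and $W$ are continuous on it. Admissibility says that the nonnegative continuous function $V_g(z)-b_g(a)-P_g(a)\cdot z$, at $z=f+\lambda\Psi(t+1)$, has mean zero in every group. This is a closed condition, so an optimal implementation exists.

By Carathéodory's theorem, each $\Gamma_g$ can be replaced by a distribution on finitely many points of its support with the same mean transition, value and payment. Apply Lemma A.2 to the result. Finally, the set of all groups has rank $\sum_{t\le T}\dim L(t)+\dim D\le r(2T-1)$. □

## B NECESSITY OF EVERY PERMITTED PROFILE

We prove Theorem 3.2 with $\lambda=1$. In the construction, almost all agents receive no payment and take an action that is tied with several others. Any change in relevant continuation values then has a first-order cost, which fixes the probabilities of a few rarely used actions.

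Choose $Q_g$ in the relative interior of $H_g\cap\Delta(\Omega)$. Then $Q_g+v\in\Delta(\Omega)$ for all small $v\in L_g$, and the trajectory $\mu^0$ generated by the $Q_g$ is positive on every group. Choose $\beta\in\mathbb R^n$ outside each of the finitely many proper subspaces of the form $L_g^\perp+\mathbb R^I$ with $I\subseteq\Omega$.

### B.1 A single group

Fix a group with $k=\dim L\ge1$ and drop its index. An action is a displacement $v\in L$, with transition $Q+v$ and cost $c(v)$. Given $f\ge0$ and $\delta\in\mathbb R^n$, the agent maximizes $(Q+v)\cdot(f+\delta)-c(v)$. For a parameter $\alpha$, put
$$p=(Q+v)\cdot f,\qquad u=p-c(v),\qquad \Lambda=p-\alpha u-\beta\cdot v .$$

**Lemma B.1.** *There are a finite set $X\subset L$ of arbitrarily small displacements, constants $\alpha_0\in(0,\frac12]$ and $C$, and costs depending continuously on $\alpha\in[-\alpha_0,\alpha_0]$, as follows. The set $X$ contains $0$ and a basis $B$ of $L$ with $\beta\cdot d<0$ for $d\in B$. These actions cost nothing, and all others have positive cost. Among the others are marked actions $v_0,\dots,v_k$, with offers $f_0,\dots,f_k\ge0$ continuous in $\alpha$. Write*
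$$N(\delta)=\sum_{d\in B}|d\cdot\delta|,\qquad N^+(\delta)=\max_{d\in B}\,(d\cdot\delta)_+ .$$
*The following hold, even if some marked actions are made unavailable.*

*(i) For $\delta=0$, the pairs $(0,0)$ and $(f_j,v_j)$ are best-response pairs with $\Lambda=0$. If $u_j$ is the value of $u$ at $(f_j,v_j)$, the vectors $(v_j,u_j)$ form a basis of $L\times\mathbb R$.*

*(ii) Every best-response pair has $\Lambda\ge-CN(\delta)$. If its action is $0$, then $\Lambda\ge N^+(\delta)/2$.*

*(iii) Let $N(\delta)=0$. A best-response pair with $\Lambda=0$ has $(v,u)=(0,0)$ or $(v,u)=(v_j,u_j)$ for some $j$. Two such pairs with different actions have different offers.*

*Proof.* **Available offers.** Let $o$ minimize $\beta\cdot q$ over $H\cap\Delta(\Omega)$. Linear programming duality gives $w\ge0$ with $w-\beta\in L^\perp$ and $w\cdot o=0$. By the choice of $\beta$, the support $I$ of $w$ satisfies $L^\perp+\mathbb R^I=\mathbb R^n$. So every linear functional on $L$ sufficiently near a given positive multiple of $\beta$ is represented by an offer $f\ge0$ supported on $I$. This offer has $f\cdot o=0$ and can be chosen continuously. Choose a small basis $B$ on which $\beta$ is negative. Nearby functionals are also negative on $B$.

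Put $\ell=Q-o$. Since $\beta$ is nonconstant on $H$, we have $\beta\cdot\ell>0$. Choose the unit of money so that $\beta\cdot\ell=1$. For $y\in Y:=L\cap\beta^\perp$, let $[\tau,y]$ be the action with transition $o+\tau(\ell+y)$. It has $\beta\cdot v=\tau-1$, and $[1,0]$ is the action $0$.

**Actions.** Fix a small $\eta\in(0,1/100]$ and put $\tau_i=1+i\eta$. Let $y_1,\dots,y_k\in Y$ be the vertices of a regular simplex centered at $0$, with small norm $h>0$. If $k=1$, take $y_1=0$ and $h=0$. Set
$$\sigma_1=\frac{\eta-\alpha h^2}{\tau_1-\alpha},\qquad \sigma_0=\frac{5\eta-5\alpha\eta^2}{\tau_5-\alpha\tau_2}.$$
The set $X$ consists of $B$ and the following actions.

| Action | Cost |
|---|---|
| $[1,y]$, for $y=0$ or $y=(y_i+y_j)/2$ with $i,j\in[k]$ | $\lVert y\rVert^2$ |
| $v_j=[\tau_1,y_j]$, for $j\in[k]$ | $h^2+\eta\sigma_1$ |
| $[\tau_2,0]$ | $5\eta^2$ |
| $v_0=[\tau_5,0]$ | $5\eta^2+3\eta\sigma_0$ |

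At $h=\alpha=0$, we have $\sigma_1\in(0.99\eta,\eta)$ and $\sigma_0\in(4.7\eta,5\eta)$. The costs at the levels $\tau=1,\tau_1,\tau_2,\tau_5$ then have successive slopes
$$\sigma_1<5\eta-\sigma_1<\sigma_0.\tag{B.1}$$
We take $h$, and then $\alpha_0$, small enough to preserve the strict inequalities used below.

**Proof of (i).** Choose offers that vanish against $o$ and satisfy, for $y\in Y$ and $j\in[k]$,
$$f_j\cdot\ell=\sigma_1-2h^2,\quad f_j\cdot y=2y_j\cdot y,\qquad f_0\cdot\ell=\sigma_0,\quad f_0\cdot y=0.$$
Under each of them, the actions in $B$ are worse than $0$.

Under $f_j$ with $j\ge1$, action $[1,y]$ yields $\sigma_1-h^2-\|y-y_j\|^2$. Action $v_i$ with $i\ge1$ yields $\sigma_1-h^2-\tau_1\|y_i-y_j\|^2$. The two higher levels are strictly worse by (B.1). Under $f_0$, the actions $v_0$ and $[\tau_2,0]$ tie, and the two lower levels are strictly worse by (B.1). So each $v_j$ is a best response to $f_j$, with
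$$p_j=\tau_1\sigma_1,\quad u_j=\sigma_1-h^2\quad(j\ge1),\qquad p_0=\tau_5\sigma_0,\quad u_0=\tau_2\sigma_0-5\eta^2.$$
Note that $0<u_1<u_0$. The definitions of $\sigma_1$ and $\sigma_0$ say exactly that $\Lambda=0$ at these pairs. The claim about $(0,0)$ is immediate.

The vectors $v_j=\eta\ell+\tau_1y_j$, $j\in[k]$, form a basis of $L$, and $v_0$ is five times their average. It remains to show that $u_0\ne5u_1$. Since $(1-\alpha)u_j=\beta\cdot v_j-c(v_j)$, equality would give $c(v_0)=5c(v_1)$. But $c(v_0)>19\eta^2$ and $5c(v_1)<6\eta^2$.

**Proof of (ii).** Use $\Lambda=(1-\alpha)p+\alpha c(v)-\beta\cdot v$, and note that $|v\cdot\delta|=O(N(\delta))$ for each fixed $v\in L$. Suppose $[\tau,y]$ is a best response and an available action $[\tau',y]$ with $\tau'<\tau$ costs $(\tau-\tau')\sigma$ less. Then $(\ell+y)\cdot(f+\delta)\ge\sigma$, so
$$p\ge\tau(\ell+y)\cdot f\ge\tau\sigma-O(N(\delta)).\tag{B.2}$$
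The following comparisons use only unmarked deviations.

- Compare $v_j$ with $[1,y_j]$ for $j\ge1$, and $v_0$ with $[\tau_2,0]$. This gives $\Lambda=(1-\alpha)(p-p_j)\ge-O(N(\delta))$.
- Compare $[\tau_2,0]$ with $0$. This gives $p\ge2.5\eta-O(N(\delta))$, while $\beta\cdot v=2\eta$. Hence $\Lambda\ge\eta/4-O(N(\delta))$.
- Compare $[1,y]$, $y\ne0$, with $0$. This gives $p\ge c(v)-O(N(\delta))$, so $\Lambda\ge c(v)-O(N(\delta))$.
- An action $d\in B$ has $\Lambda\ge-\beta\cdot d>0$.
- If $0$ is a best response, then $p\ge(Q+d)\cdot f+d\cdot\delta\ge d\cdot\delta$ for each $d\in B$. Hence $\Lambda=(1-\alpha)p\ge N^+(\delta)/2$.

**Proof of (iii).** The first statement follows from this list. When $N(\delta)=0$, best responses to the same offer have the same $u$. Since $0<u_1<u_0$, only two actions $v_i,v_j$ with $1\le i<j$ could share an offer. Equality in (B.2) would then make both $[1,y_i]$ and $[1,y_j]$ best responses. Their midpoint is available and strictly better, a contradiction. □

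### B.2 Assembling the groups

*Proof of the first part of Theorem 3.2.* Apply Lemma B.1 to each group with $L_g\ne\{0\}$. Every other group has the single action $0$, at no cost, with $B_g=\emptyset$ and $N=N^+=0$. Take $\alpha_0$ common to all groups. Define $x\in D$ by
$$\dot x(t)=\kappa\sum_s\sum_{d\in B_{s,t}}d,$$
where $\kappa>0$ is so small that $|x_g|<\alpha_0\mu^0_g$ and $8n\kappa<\mu_g^0$ for all $g$.

**Selecting actions.** Rado's theorem states that finite sets of vectors $Z_1,\dots,Z_m$ have linearly independent representatives if the union of any $i$ of them spans at least $i$ dimensions.

In group $g$, take $\alpha=-x_g/\mu_g^0$ and consider the images under $M$ of the vectors $(\mu_g^0v_j,u_j)$. By Lemma B.1(i), the images from a set $S$ of groups with $L_g\ne\{0\}$ span $\rho(S)$ dimensions. Apply Rado's theorem with $e_g$ copies of the set of group $g$. It selects $e_g$ marked actions in each group so that all selected images are independent. Delete the other marked actions.

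**The instance and the target.** Let $\Gamma^*_g$ put probability $\varepsilon$ on each selected pair $(f_j,v_j)$ and the remaining probability on $(0,0)$. Let $\bar\mu$ be the resulting trajectory. It does not depend on $\alpha$, and it tends to $\mu^0$ as $\varepsilon\to0$.

Use the costs and offers for $\alpha_g=-x_g/\bar\mu_g$. For small $\varepsilon$, we have $|\alpha_g|\le\alpha_0$ and $8n\kappa<\bar\mu_g$, and the images of the selected vectors $(\bar\mu_gv_j,u_j)$ are still independent. Choose a cap above all these offers, and define
$$\Psi^*(T+1)=0,\qquad\Psi_g^*=\mathbb E_g^*u+Q_g\cdot\Psi^*(t+1),\qquad b_g(v)=-c_g(v)-v\cdot\Psi^*(t+1).$$

Consider any admissible outcome, and put $\delta=\Psi-\Psi^*$. Up to a constant, an agent in group $g$ maximizes the objective of Lemma B.1 with the vector $\delta(t+1)$. Moreover,
$$\delta_g=\mathbb E_g[u+v\cdot\delta(t+1)]-\mathbb E_g^*u+Q_g\cdot\delta(t+1).\tag{B.3}$$
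By backward induction, $\Gamma^*$ is admissible with values $\Psi^*$. Its payment is $W^*=O(\varepsilon)$.

**Cheap implementations rarely leave the action $0$.** Let $\Gamma$ implement $\bar\mu$ with $W\le W^*$. Implied constants below depend on neither $\varepsilon$ nor $\Gamma$. Every group has $\mathbb E_gp=O(\varepsilon)$. Comparison with the action $0$ gives
$$0\le u+v\cdot\delta(t+1)=p-c(v)+v\cdot\delta(t+1).$$
With (B.3), backward induction yields $\delta=O(\varepsilon)$. An action of positive cost therefore requires $p\ge c(v)/2$, so it has probability $O(\varepsilon)$.

The target forces $\sum_s\bar\mu_{s,t}\mathbb E_{s,t}[\beta\cdot v]=O(\varepsilon)$. Since $\beta$ is negative on every $B_g$, those actions also have probability $O(\varepsilon)$. Thus every group takes the action $0$ with probability $1-O(\varepsilon)$.

**Rigidity.** Write $p=\Lambda+\alpha_gu+\beta\cdot v$. The target fixes the total contribution of $\beta\cdot v$, so
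$$W-W^*=\sum_g\bar\mu_g\mathbb E_g\Lambda-\sum_gx_g(\mathbb E_gu-\mathbb E_g^*u).$$
Applying Lemma A.1 to (B.3) turns this into
$$W-W^*=\sum_g\Big\{\bar\mu_g\mathbb E_g\Lambda-\kappa\sum_{d\in B_g}d\cdot\delta(t+1)+x_g\,\mathbb E_g[v]\cdot\delta(t+1)\Big\}.\tag{B.4}$$
Let $N_g$ and $N_g^+$ be the functions of Lemma B.1 evaluated at $\delta(t+1)$. The three terms in braces are at least
$$\bar\mu_gN_g^+/4-O(\varepsilon)N_g,\qquad \kappa(N_g-2nN_g^+),\qquad -O(\varepsilon)N_g,$$
respectively. For small $\varepsilon$, their sum is at least $\kappa N_g/2$. Hence $W=W^*$ and every $N_g=0$. In particular, $\Gamma^*$ is optimal. By (B.4) and Lemma B.1(ii), $\Lambda=0$ almost surely.

By Lemma B.1(iii), $\Gamma$ uses only the action $0$ and the selected actions, with the same values of $u$ as $\Gamma^*$. Let $\theta_{g,j}$ be the probability of a selected action minus $\varepsilon$. The target gives $\sum_{s,j}\bar\mu_g\theta_{g,j}v_{g,j}=0$ at every date. Since every $N_g=0$, Lemma A.1 and (B.3) show that the array $(\sum_j\theta_{g,j}u_{g,j})_g$ annihilates $D$. Independence of the selected images gives $\theta=0$.

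Each of the $1+e_g$ actions therefore has positive probability. By Lemma B.1(iii), no two of them share an offer. □

### B.3 Stationary primitives

**Lemma B.2.** *Let the initial distribution be positive, and let $R$ be an invertible matrix with positive rows $R_s\in H_s$. There are positive vectors $Q_{s,t}\in H_s$, arbitrarily close to $R_s$, and a number $\bar\eta>0$ with the following property.*

*Take an instance with $\lambda=1$ and finite action sets, whose transitions in group $(s,t)$ lie in $H_s$ within $\bar\eta$ of $Q_{s,t}$. If $L_s=\{0\}$, assume that the group has a single action, of payoff zero. Then some stationary instance with action sets $[0,1]$ has the same admissible outcomes, repooled or history-dependent, after a rescaling of money. Its transitions at $s$ include the original ones and lie in $H_s$.*

*Proof.* By the Perron–Frobenius theorem and invertibility, every eigenvalue of $R$ other than $1$ has modulus in $(0,1)$. Hence $R^i+\dots+R^j$ is invertible for $0\le i\le j$. For $w\in\mathbb R^n$, put $\chi(T+1)=0$ and $\chi(t)=w+R\chi(t+1)$. Let $z_{s,t}$ be the orthogonal projection of $\chi(t+1)$ onto $L_s$. For generic $w$, the vectors $z_{s,1},\dots,z_{s,T}$ are distinct whenever $L_s\ne\{0\}$.

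For small $\gamma>0$, set
$$Q_{s,t}=R_s+\gamma z_{s,t},\qquad w_{s,t}=w_s-\tfrac\gamma2\|z_{s,t}\|^2,\qquad \chi^\gamma_{s,t}=w_{s,t}+Q_{s,t}\cdot\chi^\gamma(t+1),$$
with $\chi^\gamma(T+1)=0$. Then $\chi^\gamma=\chi+O(\gamma)$. For $t'\ne t$ and $L_s\ne\{0\}$,
$$\chi^\gamma_{s,t}-w_{s,t'}-Q_{s,t'}\cdot\chi^\gamma(t+1)=\tfrac\gamma2\|z_{s,t}-z_{s,t'}\|^2+O(\gamma^2)>0.\tag{B.5}$$
Fix $\gamma$. Let $A_s$ be the disjoint union of the sets $A_{s,t}$, and use the cap $\kappa\bar f$. An action $a\in A_g$ keeps its transition and receives the payoff
$$w_g-(P_g(a)-Q_g)\cdot\chi^\gamma(t+1)+\kappa b_g(a).$$
If $L_s=\{0\}$, all these actions coincide and we keep one.

At date $t$, consider an offer $\kappa f$ and continuation values $\chi^\gamma(t+1)+\kappa\psi$, with $\psi$ in the bounded range of the original values. An action from $A_{s,t}$ yields
$$\chi^\gamma_{s,t}+\kappa\big[b_g(a)+P_g(a)\cdot(f+\psi)\big].$$
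By (B.5), actions from other dates are strictly worse if $\bar\eta$, and then $\kappa$, are small. Backward induction identifies the admissible outcomes of the two instances.

Finally, follow Anonymous (2027) and place the actions at knots of $[0,1]$. Interpolate transitions and payoffs linearly, and subtract from the payoff a continuous penalty that is positive exactly between knots. No added action is ever a best response. □

Using these $Q_{s,t}$ in Section B.2, with displacements smaller than $\bar\eta$, proves the second part of Theorem 3.2.

## C ARBITRARY TIE-BREAKING

We move every offer to a point where the agent's value is differentiable, and then apply Lemma A.2.

*Proof of Corollary 3.3.* The function $V_g$ is convex and $1$-Lipschitz in the supremum norm, and $V_g(z+c\mathbf 1)=V_g(z)+c$. The transition of a best response to $z$ is a subgradient of $V_g$ at $z$. Where $V_g$ is differentiable, all best responses therefore have the same transition and the same expected payment.

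For a finite convex function, the subdifferential at $z$ is the closed convex hull of the limits of gradients at points tending to $z$ (Rockafellar, 1970, Theorem 25.6).

Take a finitely supported optimum and a small $h>0$. For one of its pairs $(f,a)$, put $z=f+\lambda\Psi(t+1)$. Choose finitely many points of differentiability $z+\xi_i$ with $\|\xi_i\|_\infty\le h/2$, and probabilities $\theta_i$, so that $\sum_i\theta_i\nabla V_g(z+\xi_i)$ is within $h$ of $P_g(a)$. If $A_g$ is finite, the gradient takes finitely many values, and equality can be arranged. Replace $f$, with probability $\theta_i$, by
$$f+\xi_i+\big(h+V_g(z)-V_g(z+\xi_i)\big)\mathbf 1\ \in\ [0,\bar f+2h]^n.$$

Against the old continuation values, each new offer is worth exactly $V_g(z)+h$. By backward induction, all values at a given date rise by a common constant. Every new offer therefore determines its transition. As $h\to0$, the trajectory and payment tend to the original ones. With finite action sets, the trajectory is unchanged.

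Select best responses and apply Lemma A.2. In each group of positive mass, every remaining offer still determines its transition. By forward induction, no selection of best responses reaches another group. All selections thus give the same trajectory and payment. □

## D HISTORY-DEPENDENT CONTRACTS

We prove the two halves of Theorem 3.4 separately.

### D.1 Existence and the upper bound

**Existence.** For an admissible outcome started in group $g$, record its value, its expected total payment and its later state distributions. Let $\mathcal K_g$ be the set of these records. We show by backward induction that $\mathcal K_g$ is compact and convex, and that each record is attained with finite supports.

Choose a pair and one record for each next group, such that the action is a best response given the recorded values. These choices form a compact set, so the records they generate form a compact set $E_g$. Every record is an average over $E_g$. Conversely, every point of $\operatorname{conv}E_g$ is a finite mixture of such choices. Choices with the same pair can be merged by averaging their continuation records, which preserves the best-response inequalities. Thus $\mathcal K_g=\operatorname{conv}E_g$, completing the induction.

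A cheapest implementation therefore exists and is described by a finite tree. A *node* is a history in the tree together with a pair drawn there. Every next group is included below a node, even if its transition probability is zero. Histories outside the tree receive zero offers and best responses.

**Counting nodes.** Take an optimal tree with the fewest nodes, and let $S_t$ be its number of nodes at dates up to $t$. Fix $t$. Give each such node $\nu$ a variable $\pi_\nu$, representing the product of the principal's probabilities along the path to $\nu$. Keep all pairs fixed, and keep the conditional probabilities after date $t$ fixed. The trajectory and payment are linear in $\pi$.

Define linear functions $Y_\nu$ of $\pi$. At date $t$, let $Y_\nu$ be $\pi_\nu$ times the agent's value at $\nu$. At an earlier node with pair $(f,a)$, put
$$Y_\nu=\pi_\nu\big(b_g(a)+P_g(a)\cdot f\big)+\lambda P_g(a)\cdot\mathbf Y_\nu ,$$
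where $\mathbf Y_\nu(s')$ sums $Y$ over the children of $\nu$ in state $s'$. Let $\psi_\nu$ be the original continuation vector at $\nu$. Impose the following equations.

- The date-one weights sum to one in each state. This gives at most $n$ equations.
- For each node before date $t$, the weights of its children in each next state sum to $\pi_\nu$, and $\mathbf Y_\nu-\pi_\nu\psi_\nu\perp L_g$. This gives at most $n+r$ equations per node.
- The trajectory is $\bar\mu$. Given the normalizations, this adds at most $rT$ independent equations. Indeed, once the masses agree at a date $\tau$, the next masses can differ only by a vector in $L(\tau)$.

Any nonnegative solution defines an implementation after nodes of weight zero are deleted. By backward induction, $\mathbf Y_\nu/\pi_\nu$ is the new continuation vector at $\nu$, and it leaves best responses unchanged.

The original weights are a strictly positive solution. If $S_t$ exceeded the number of independent equations, they would lie inside a bounded segment of nonnegative solutions. One endpoint of that segment would be no more expensive and would have fewer nodes. Hence
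$$S_t\le n+rT+(n+r)S_{t-1},\qquad S_0=0 .$$
This gives $(n+r-1)S_{t-1}\le(n+rT)\big((n+r)^{t-1}-1\big)$, and therefore
$$N_t\le S_t-S_{t-1}\le(n+rT)(n+r)^{t-1}.\qquad\square$$

### D.2 The lower bound

We first specify a tree of promised values. We then choose actions so that a system of convex potentials is tight only along this tree. Take $\lambda=1$, a uniform initial distribution, and
$$K=n+(n-1)T,\qquad q=\Big(\tfrac1{2(n-1)},\dots,\tfrac1{2(n-1)},\tfrac12\Big).$$

**Step 1: the tree.** A *label* is a pair $(s,j)$, where the integer $j$ is a promised value. At date $1$, choose $K$ distinct labels, the *roots*, with every state occurring. Given the labels of date $t$, choose integers $O_{s,t}$ so that their *levels* $J=j+O_{s,t}$ are positive and pairwise distinct.

For $t<T$, a label of level $J$ has the successors $(n,-J)$, and $(i,3J)$ and $(i,3J+1)$ for each $i<n$. All successors are distinct, so date $t$ has $K(2n-1)^{t-1}$ labels. Define a vector $z^J$, a threshold $\zeta(J)$ and a base payoff $m_g$ as follows.

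| Date | $z^J$ | $\zeta(J)$ | $m_g$ |
|---|---|---|---|
| $t<T$ | $(3J+\frac12,\dots,3J+\frac12,-J)$ | $4J+\frac12$ | $-O_g-\frac14$ |
| $t=T$ | $2(n-1)J\,\mathbf 1_1$ | $2(n-1)J$ | $-O_g$ |

In both cases, $m_g+q\cdot z^J=j$. The *intended point* of a label is $(f,\psi)=(0,z^J)$ if $t<T$, and $(z^J,0)$ if $t=T$. The *branch* of a root is the Markov chain on labels that draws the next state from $q$ and then a successor in that state uniformly.

Fix a cap exceeding every $\|z^J\|_\infty$. Payoffs will lie within $1$ of $m_g$. All values and arguments below therefore lie in a fixed bounded interval, to which Lipschitz constants refer.

**Step 2: potentials and actions.** Let $\varphi$ be the piecewise linear interpolation of $w^2/2$ at the integers. Put $C_{s,t}=\omega_t\varphi$ for $s<n$, $C_{n,t}=3\omega_t\varphi$, and $C_{s,T+1}=0$. Here $\omega_1=0$, and $\omega_2,\dots,\omega_T$ are positive. Take $\omega_T$ and all ratios $\omega_t/\omega_{t+1}$ small. In particular, every potential has Lipschitz constant below $\frac12$.

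For an offer $f$, continuation values $\psi$ and an *effort* $x\in\mathbb R^{n-1}$, define
$$G=q\cdot f+\sum_{s'}q_{s'}C_{s',t+1}(\psi_{s'})-C_{s,t}\big(m_g+q\cdot(f+\psi)\big)-\sum_{i<n}x_i .$$
Give each label the effort that makes $G=0$ at its intended point. If $t<T$, take all coordinates equal. If $t=T$, take all coordinates but the first to be zero. By the choice of the $\omega_t$, $\sum_ix_i$ strictly increases with the level within each group. Add a bottom level with effort $-Z\mathbf 1$ if $t<T$ and $-Z\mathbf 1_1$ if $t=T$, where $Z$ is large. The bottom level costs nothing.

- For $t<T$, an action chooses a level $J_i$ of the group for each coordinate $i$, and takes $x_i$ from that level. Raising coordinate $i$ from the preceding level to $J$ costs $\zeta(J)$ times the increase in $x_i$. The *action of a label* uses its level in all coordinates.
- For $t=T$, an action chooses one level and takes its whole effort vector. Moving from the preceding level to $J$ costs $\zeta(J)$ times the increase in $x_1$.

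An action with effort $x$ and total cost $c$ has
$$P_g=Q_g+\eta\sum_{i<n}x_i(\mathbf 1_i-\mathbf 1_n),\qquad b_g=m_g-\eta c .$$
Here $\eta>0$ and $Q_g\in\Delta(\Omega)$ are chosen last, with $\varepsilon:=\eta+\max_g\|Q_g-q\|$ small. Best responses to a vector $z$ do not depend on $\eta$ or $Q_g$. Since $\zeta$ is increasing, a label's action is a best response to $z^J$.

**Step 3: a one-step inequality.** *If an action is a best response to $z=f+\psi$, with $\psi=0$ when $t=T$, then $G\ge0$. Equality holds only for a label's action at its intended point.*

For actions using the bottom level, this follows from the size of $Z$. Consider any other action.

Let $t<T$. Comparison with the preceding level gives $z_i-z_n\ge4J_i+\frac12$. Put $a_i=z_i-3J_i-\frac12$ and $a_i'=z_n+J_i$, so that $a_i\ge a_i'$. The slope of $\varphi$ at $3J_i+\frac12$ is $3J_i+\frac12$, and its one-sided slopes at $-J_i$ are $-J_i\pm\frac12$. Hence
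$$\begin{aligned}\varphi(z_i)+3\varphi(z_n)-\varphi(3J_i+\tfrac12)-3\varphi(-J_i)&\ge(3J_i+\tfrac12)(a_i-a_i')+\tfrac12a_i'+\tfrac32|a_i'|\\&\ge\tfrac12\big(|a_i|+|a_i'|\big).\end{aligned}$$
Next,
$$q\cdot f+\sum_{s'}q_{s'}C_{s',t+1}(\psi_{s'})\ge\frac{q\cdot f}2+\frac{\omega_{t+1}}{2(n-1)}\sum_{i<n}\big(\varphi(z_i)+3\varphi(z_n)\big).$$
Also, $m_g+q\cdot z$ is the average over $i<n$ of $J_i-O_g+(a_i+a_i')/2$. Since $C_{s,t}$ is convex and $O(\omega_t)$-Lipschitz, the definition of the efforts gives
$$G\ge\frac{q\cdot f}{2}+\frac{\omega_{t+1}/4-O(\omega_t)}{n-1}\sum_{i<n}\big(|a_i|+|a_i'|\big).\tag{D.1}$$
So $G=0$ forces $f=0$, a common level $J=-z_n$, and $z=z^J$.

Let $t=T$. Let $\Delta x$ be the change in effort from the preceding level to the chosen level $J$. We use only that $\sum_{i\ge2}|\Delta x_i|\le\Delta x_1/2$. The incentive constraint $\sum_i\Delta x_i(f_i-f_n)\ge\zeta(J)\Delta x_1$ then implies
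$$f_1+\tfrac12\sum_{1<i<n}f_i\ge\zeta(J).$$
Thus $q\cdot f\ge J$, with equality only at $f=z^J$. The Lipschitz bound on $C_{s,T}$ gives $G\ge(q\cdot f-J)/2$, as required.

**Step 4: separating the roots.** Let $\bar x_{k,t,i}$ be the expected $i$th effort at date $t$ in the branch of root $k$. Form the $K\times K$ matrix whose $k$th column lists the indicator of the root's state and the numbers $\bar x_{k,t,i}$. We perturb the efforts to make this matrix invertible.

Sum the equations $G=0$ along a branch. The potentials telescope in expectation, because they are affine on $[3J,3J+1]$. Hence $\sum_{t,i}\bar x_{k,t,i}$ is the expected final payment, which equals $j_k-\mathbb E\sum_tm_{s_t,t}$. The last expectation depends only on the root's state. Two roots share a state and have different promises. So the sum of the effort rows is independent of the $n$ indicator rows.

Keep these $n+1$ rows fixed. All but one of the effort rows can then be varied freely. There are therefore arbitrarily small $\xi_{k,t,i}$, with $\sum_{t,i}\xi_{k,t,i}=0$ for each $k$, whose addition makes the matrix invertible.

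For each date-$t$ label $(s,j)$ in branch $k$, add $(\xi_{k,t,i})_i$ to its effort, and subtract $\sum_{\tau\ge t}\sum_i\xi_{k,\tau,i}$ from $C_{s,t}(j)$. Interpolate the potentials linearly between integers, and define costs from the new efforts by the rules of Step 2. Then $G$ still vanishes at the intended points, and $C_{s,1}=0$. For small $\xi$, the required monotonicity of efforts persists. Each $C_{s,t}$ with $2\le t\le T$ remains convex and $\frac12$-Lipschitz, with a kink at every integer.

Step 3 remains valid. Its proof for $t=T$ is unchanged. For $t<T$, the conditions $z_i-z_n\ge\zeta(J_i)$ are unchanged. For a label's action, $G$ changes by an $O(\|\xi\|)$-Lipschitz function that vanishes at the intended point, and (D.1) absorbs this change. For every other action, $G$ was bounded away from zero.

**Step 5: the target.** Define the *intended outcome* as follows. Draw a root uniformly within each initial state. Afterward, draw a successor uniformly within the realized state. Always recommend the label's action. Offer $z^J$ at date $T$. At earlier dates, offer
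$$f=z^J-\psi+\|z^J-\psi\|_\infty\mathbf 1,$$
where $\psi$ is the actual continuation vector.

By backward induction, each label has value $j+O(\varepsilon)$, and these earlier offers are nonnegative and $O(\varepsilon)$. The outcome is admissible because $f+\psi-z^J$ is a multiple of $\mathbf 1$. Let $\bar\mu$ be its trajectory.

All implementations of $\bar\mu$ have the same expected efforts, since
$$\bar\mu_{i,t+1}=\sum_s\bar\mu_{s,t}Q_{s,t}(i)+\eta\,\mathbb E\,x_i(t),\qquad i<n.\tag{D.2}$$
In any implementation, let $\Psi_t$ and $U_t$ be the agent's values before and after the date-$t$ pair is drawn. Then $\Psi_t$ is the conditional mean of $U_t$ given the history. Also, $\Psi_{t+1}=\psi_t(s_{t+1})$ and $U_t=m_g+q\cdot(f_t+\psi_t)+O(\varepsilon)$. Summing the definition of $G$ gives
$$W-\sum_{t,i}\mathbb E\,x_i(t)=\sum_t\mathbb E\,G_t+\sum_t\mathbb E\big[C_{s_t,t}(U_t)-C_{s_t,t}(\Psi_t)\big]+O(\varepsilon).\tag{D.3}$$
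Every term in the two sums on the right is nonnegative, by Step 3 and Jensen's inequality. All of them are $O(\varepsilon)$ for the intended outcome. By (D.2) and (D.3), they are $O(\varepsilon)$ for every cheapest implementation.

**Step 6: every optimum uses every label.** Suppose that, along a sequence with $\varepsilon\to0$, some cheapest implementations give probability zero to a label's action in its group. Pass to a subsequence on which this label is fixed and the laws of the bounded vectors $(s_t,\Psi_t,f_t,\text{action}_t,\psi_t,U_t)_{t\le T}$ converge weakly.

The best-response conditions are closed and do not depend on $\varepsilon$. Conditional means and transition probabilities can be tested against continuous functions of the preceding variables. So these relations hold in the limit, where each next state has conditional law $q$ and every term on the right of (D.3) vanishes.

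By Step 3, the limiting process always uses the action of a label $(s,j)$ at its intended point, with $U_t=j$. The next value is therefore $-J$ in state $n$ and $3J+\frac12$ in every other state. The variable $U_{t+1}$ is an integer, and Jensen's inequality is tight for a potential with a kink at every integer. Thus the value $-J$ leads to the promise $-J$. The value $3J+\frac12$ leads to $3J$ and $3J+1$ with equal probability.

The limit is consequently a mixture of the $K$ branches. By (D.2), its weights solve the same linear system as the intended root probabilities. Step 4 makes that solution unique, so every root has positive weight. Every label's action then has positive probability in the limit. Since the action sets are finite, these probabilities converge along the subsequence, and we have a contradiction.

Hence $N_t\ge K(2n-1)^{t-1}$ for all $t$ and every cheapest implementation, whenever $\varepsilon$ is small enough.

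Finally, let each $H_s$ be the affine hull of $\Delta(\Omega)$, and let $R_s=(1-\gamma')q+\gamma'\mathbf 1_s$ with $\gamma'>0$ small. This matrix is positive and invertible. Take the $Q_g$ from Lemma B.2, and then take $\eta$ small. That lemma turns the instance into a stationary one with action sets $[0,1]$. □
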